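# When Auxiliary Nodes Can Shrink a Graph Cut Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of a flow-based method for submodular optimization depends on the graph that represents the function. In this paper, we ask whether auxiliary nodes can give an ordinary cut function an exact representation smaller than its own graph. We show that for every unweighted graph they cannot save a single edge, and that for weights in $[1,\rho]$ they save at most a factor $\rho$. Both facts follow from a sharp inequality that holds for all generalized graph cut functions. Conversely, the factor $(\rho-1)/2$ can be approached with only two distinct weights, and there is a complete graph with positive integer weights below $n$ whose cut function is represented exactly with $O(n\log^3 n)$ edges. For a class of hierarchical graphs, we determine the smallest representation up to logarithmic factors.

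## 1 Introduction

Many submodular functions in machine learning are obtained from the cut function of a directed graph by minimizing over auxiliary nodes. They are called *generalized graph cut functions* (Jegelka, Lin and Bilmes [10]), and they form a proper subclass of the submodular functions [18]. Nagano and Kawahara [14] showed that separable quadratic minimization over the base polyhedron of such a function reduces to a parametric minimum cut problem. If the graph has $N$ nodes and $M$ edges, their Theorem 7 gives the running time $O(NM\log(N^2/M))$.

This bound depends on the chosen graph, and one function has many graphs. For dense subgraph problems, [14] uses the input graph with a source and a sink attached. For the decomposable functions of Stobbe and Krause [15], it uses one auxiliary node per threshold potential. It is natural to ask whether these graphs are the smallest ones. In particular, can auxiliary nodes compress a function that is *already* a cut function? For electrical networks the analogous answer is yes, since a uniform clique is equivalent to a star.

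The closest earlier work is that of Benson, Kleinberg and Veldt [3, 17]. They used auxiliary nodes to obtain sparse *approximations* of cliques and other concave functions of cardinality. They also asked whether the sizes of known hypergraph reductions are necessary, and proved optimality among combinations of one type of gadget. Lower bounds against arbitrary graphs are known for mimicking networks, through rank arguments with suitably chosen capacities [11, 12], and for unweighted sparsifiers of specially constructed instances [8]. These arguments do not determine the optimum for a given graph. Work on quadratization [1] counts auxiliary variables and allows nonsubmodular terms.

In this paper, we show that the possible saving is governed by the spread of the weights. Edges at the source and the sink are not counted, and we allow arbitrary real capacities and arbitrarily many auxiliary nodes.

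- Every unweighted graph is a smallest representation of its own cut function.
- For weights in $[1,\rho]$, the supremum of the saving factor lies between $(\rho-1)/2$ and $\rho$.
- With weights below $n$, a complete graph can shrink to $O(n\log^3 n)$ edges while all its cut values are preserved.

Section 2 gives the definitions. Section 3 states a general lower bound and a general construction, and Section 4 derives the results above from them. Sections 5 and 6 contain the proofs, and Section 7 lists the remaining questions.

## 2 Submodular functions and graph representations

We fix the notation and define the size of a function. For background on submodular functions, see [5].

### 2.1 Second differences

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $[q]=\{1,\dots,q\}$, where $[0]=\varnothing$. We write $S+i$ for $S\cup\{i\}$ and $S-i$ for $S\setminus\{i\}$, whether or not $i\in S$. For $f:2^V\to\mathbb R$, distinct $i,j\in V$ and $S\subseteq V-i-j$, put
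$$\delta_{ij}(S)=f(S+i)+f(S+j)-f(S)-f(S+i+j).$$
The function $f$ is submodular if and only if all these numbers are nonnegative. For $k\neq i$, put $d_{ik}=\delta_{ik}([k-1]-i)$. By telescoping,
$$R_i:=\sum_{k\ne i}d_{ik}=\bigl(f(\{i\})-f(\varnothing)\bigr)-\bigl(f(V)-f(V-i)\bigr).$$

An undirected graph on $V$ with weights $w_{ij}\ge0$ has the cut function $\kappa_w(S)=\sum_{i\in S,\,j\notin S}w_{ij}$. For this function, $\delta_{ij}(S)=2w_{ij}$ for all $S$.

### 2.2 The size of a generalized graph cut function

Let $\mathcal G$ be a directed graph on $\{s,t\}\cup V\cup U$ with capacities $c(u,v)\ge0$, where absent edges have capacity zero. For a node set $X$, let $\kappa(X)$ be the total capacity leaving $X$. We call $X$ a *cut* if $s\in X$ and $t\notin X$. Define
$$\gamma(S)=\min\{\kappa(X): X\text{ is a cut},\ X\cap V=S\}.$$
We say that $\mathcal G$ *generates* $f$ if $\gamma-f$ is constant. Such an $f$ is a generalized graph cut function.

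A *link* is an unordered pair of distinct nodes $u,v\in V\cup U$ with $c(u,v)+c(v,u)>0$. Let $\operatorname{size}(f)$ be the least number of links in a graph generating $f$. Auxiliary nodes without links can be deleted, so a graph with $m$ links needs only $O(n+m)$ nodes and edges.

There is an equivalent algebraic description. Identify sets with 0–1 vectors. An edge $(u,v)$ contributes $c(u,v)x_u(1-x_v)$ to $\kappa$, and edges at $s$ and $t$ provide arbitrary linear terms, up to a constant. Hence $\operatorname{size}(f)\le m$ if and only if
$$f(x)=\min_{y\in\{0,1\}^U}Q(x,y)\tag{1}$$
for some $U$ and some multilinear quadratic polynomial $Q$ with at most $m$ products, each with a negative coefficient. In particular, positive scaling and the addition of a modular function do not change the size.

## 3 Bounds for structured submodular functions

### 3.1 A lower bound for all generalized graph cut functions

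If marginal values vary over a wide range but only in small steps, then many links are needed.

**Theorem 1.** *Let $f$ be a generalized graph cut function and let $I\subseteq V$. Suppose that numbers $\Delta_i>0$ $(i\in I)$ satisfy $\delta_{ij}(S)\le\Delta_i$ for all distinct $i,j\in I$ and all $S\subseteq V-i-j$. Then*
$$\operatorname{size}(f)\ \ge\ \frac12\sum_{i\in I}\ \sum_{k\in V-i}\min\Bigl\{1,\frac{d_{ik}}{\Delta_i}\Bigr\}.\tag{2}$$
*In particular, if $I=V$, then*
$$\operatorname{size}(f)\ \ge\ \frac12\sum_{i\in V}\frac{R_i}{\Delta_i}.\tag{3}$$

### 3.2 An upper bound for hierarchical graphs

Consider a rooted tree with leaf set $V$, in which an internal node may have a single child. Write $p(a)$ for the parent of $a$, and $V_a$ for the set of leaves in the subtree of $a$. Give each internal node a weight $\lambda_a>0$. The associated *hierarchical graph* is the complete graph with weights
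$$w_{ij}=\sum_{a:\ i,j\in V_a}\lambda_a .$$
For internal nodes, define integers from the root downward by
$$r_{\rm root}=n,\qquad r_a=|V_a|+\bigl\lceil\lambda_{p(a)}r_{p(a)}/\lambda_a\bigr\rceil.\tag{4}$$

**Theorem 2.** *The cut function of a hierarchical graph satisfies*
$$\operatorname{size}(\kappa_w)\le\sum_{i\in V}r_{p(i)}+O\Bigl(n+\sum_a(r_a+r_{p(a)})\log(r_a+r_{p(a)})\Bigr),$$
*where $a$ ranges over the internal nodes other than the root.*

## 4 Applications

We first apply the two theorems to the graphs used in [14], and then to weighted complete graphs.

### 4.1 Cut functions and dense subgraphs

**Corollary 3.** *If all edge weights of $G=(V,E)$ lie in $[1,\rho]$, then $\operatorname{size}(\kappa_w)\ge|E|/\rho$. If $G$ is unweighted, then $\operatorname{size}(\kappa_w)=|E|$.*

*Proof.* Apply (3) with $\Delta_i=2\rho$ and $R_i\ge2\deg(i)$. The graph itself is a representation with $|E|$ links. ∎

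Let $\theta(S)$ be the number of edges induced by $S$. Then $-\theta$ is half the cut function plus a modular function. Thus, for every unweighted input, the graph used for dense subgraphs in [14, Section 4.1] has the least possible number of links.

Optimal representations can be very different from $G$. For odd $n$, comparing second differences and the values at $|S|=0,1$ gives
$$|S|(n-|S|)=4\sum_{j=1}^{(n-1)/2}\min\{2j-\tfrac12,|S|\}-(n-1)|S|.$$
This is an instance of a representation in [17]. It represents $K_n$ with exactly $\binom n2$ links, none of which joins two elements of $V$.

### 4.2 Decomposable submodular functions

Let $\tau$ be a modular function plus $\sum_{j=1}^k\min\{y_j,|S\cap V_j|\}$, where $V_1,\dots,V_k\subseteq V$. The graph $\mathcal G_\tau$ of [14, Section 3.3] generates $\tau$ with $\sum_j|V_j|$ links.

**Corollary 4.** *Suppose that $y_j\in\mathbb Z+\frac12$ and $1<y_j<|V_j|-1$ for all $j$. Suppose also that for $j\neq j'$, either $|V_j\cap V_{j'}|\le1$, or $V_j=V_{j'}$ and $|y_j-y_{j'}|\ge2$. Then $\operatorname{size}(\tau)=\sum_j|V_j|$.*

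*Proof.* The $j$th potential contributes $1/2$ to $\delta_{ii'}(S)$ if $i,i'\in V_j$ and $|S\cap V_j|+1=y_j\pm\frac12$. Otherwise it contributes zero. By the hypotheses, at most one potential contributes, so we may take $\Delta_i=1/2$. Moreover, $R_i=|\{j:i\in V_j\}|$. Now apply (3). ∎

### 4.3 Compressing weighted graphs

**Corollary 5.**

*(a) For every $\rho\ge2$ and every $n$, there is a complete graph with weights in $\{1,\rho\}$ such that*
$$\operatorname{size}(\kappa_w)\le\frac{n^2}{\rho-1}+O\bigl(n^{3/2}\sqrt{\log n}\bigr).$$

*(b) For $n=2^L$, there is a complete graph with weights in $\{1,\dots,n-1\}$ such that $\operatorname{size}(\kappa_w)=O(n\log^3n)$.*

*Proof.* (a) Partition $V$ into $O(\sqrt{n/\log n})$ blocks of $O(\sqrt{n\log n})$ elements each. Make the blocks the children of the root. Give the root weight $1$ and each block weight $\rho-1$. For each block, (4) gives
$$r_a\le\frac n{\rho-1}+O(\sqrt{n\log n})=O(n),$$
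and Theorem 2 gives the claim.

(b) Take the complete binary tree, with $\lambda_a=2^{L-h}$ at height $h\in[L]$. The edge weights have the form $2^{L-h+1}-1$. By (4), $r_a=2^h(L-h+1)\le n$ at height $h$. Hence $\sum_ar_a=O(nL^2)$. Since each internal node has two children, Theorem 2 gives $O(nL^3)$. ∎

As $n\to\infty$, part (a) gives a saving factor of at least $(\rho-1)/2-o(1)$. Thus the linear dependence on $\rho$ in Corollary 3 is the correct one.

For the graph in (b), the running time in [14, Theorem 7] drops from $O(n^3)$ to $O(n^2\log^7n)$. This remains true after adding any modular function and any generalized graph cut function with a given representation of $O(n\log^3 n)$ links.

### 4.4 Nearly optimal representations of hierarchical graphs

The two theorems nearly agree on every member of a natural class. Suppose that all $w_{ij}$ belong to $\{1,2,4,\dots,2^L\}$ and that $w_{ik}\ge\min\{w_{ij},w_{jk}\}$ for distinct $i,j,k$. For $0\le h\le L+1$, let $\mathcal C_h$ be the set of classes of the equivalence relation "$i=j$ or $w_{ij}\ge2^h$". For $0\le h\le L$, let $I_h$ contain one element of each class in $\mathcal C_{h+1}$. Put
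$$D_h(i)=\sum_{k\ne i}\min\{1,w_{ik}/2^h\},\qquad \Lambda=\max_{0\le h\le L}\ \sum_{i\in I_h}D_h(i).$$

**Corollary 6.** *For these weights, $\Lambda/2\le\operatorname{size}(\kappa_w)\le O(\Lambda(L+1)\log n)$.*

*Proof.* Distinct elements of $I_h$ have $w_{ij}\le2^h$. The lower bound is therefore (2) with $I=I_h$ and $\Delta_i=2^{h+1}$.

For the upper bound, use the tree whose nodes at depth $h$ are the classes in $\mathcal C_h$. Give the root weight $1$, and give the nodes at depth $h\in[L]$ weight $2^{h-1}$. This produces the weights $w$.

Let $a$ have depth $h\le L$, and let $i\in V_a$. Iterating (4) and summing over the ancestors $b$ of $a$, including $a$, we get
$$\lambda_ar_a\le2\sum_b\lambda_b|V_b|=2^{h+1}(1+D_h(i)).$$
Hence $r_a\le4(1+D_h(i))\le4n$. The tree edges between depths $h$ and $h+1$ correspond to the elements $i\in I_h$. Since $D_{h+1}(i)\le D_h(i)$, each contributes $O((1+D_h(i))\log n)$ in Theorem 2. Sum over $i$ and $h$, and use $\Lambda\ge n-1$, which follows from $D_0(i)=n-1$. ∎

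## 5 A general framework for lower bounds

In this section, we prove Theorem 1. Fix a graph with $m$ links that generates $f$. Constants do not affect second differences, so we may assume $f=\gamma$.

Moving an element $i$ from the end of an ordering of $V$ to its beginning changes an associated flow by $R_i$ units. We show that a node can carry a large part of this change for at most one $i$. This gives disjoint regions around the elements, and we count the links that the flow needs in order to leave them.

### 5.1 Optimal cuts and paths

For disjoint node sets $X,Y$, let $\bar c(X,Y)$ be the total capacity between them in both directions. For arbitrary $X,Y$,
$$\kappa(X)+\kappa(Y)=\kappa(X\cap Y)+\kappa(X\cup Y)+\bar c(X\setminus Y,Y\setminus X).\tag{5}$$
If $S\subseteq S'$ and the cuts $X,Y$ attain $\gamma(S),\gamma(S')$, then (5) shows that $X\cup Y$ attains $\gamma(S')$. Thus there is a largest cut $M(S)$ attaining $\gamma(S)$, and $M(S)\subseteq M(S')$ whenever $S\subseteq S'$.

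Define the *excess* of a cut by $e(X)=\kappa(X)-\gamma(X\cap V)\ge0$. For $S\subseteq V-i-j$, applying (5) to $A=M(S+i)$ and $B=M(S+j)$ gives
$$\delta_{ij}(S)=e(A\cap B)+e(A\cup B)+\bar c(A\setminus B,B\setminus A).\tag{6}$$

We use the following standard fact about flows with several terminals (cf. Megiddo [13]). A proof is given in the appendix.

**Lemma 7.** *For every ordering of $V$, there is an antisymmetric function $z\le c$ on pairs of nodes, with zero net outflow at every node of $U$, such that*
$$\sum_{u\in X,\,v\notin X}z(u,v)=\gamma(X\cap V)$$
*for every cut $X$ for which $X\cap V$ is a prefix of the ordering.*

Fix $i\in I$. Let $z^+$ and $z^-$ be given by Lemma 7 for the orderings obtained from $1,\dots,n$ by moving $i$ to the beginning and to the end, respectively. The difference $z^+-z^-$ has net outflow $R_i$ at $i$, net outflow $-d_{ik}$ at $k\in V-i$, and net outflow zero elsewhere.

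Decompose its positive part into weighted cycles and weighted simple paths from $i$ to $V-i$, and discard the cycles. Scale down the paths ending at each $k$ so that their total weight is $\min\{d_{ik},\Delta_i\}$. We call the resulting paths the *$i$-paths*.

Let $\varphi_i(u,v)$ be the total weight of the $i$-paths using the arc $(u,v)$. It is at most the positive part of $z^+(u,v)-z^-(u,v)$. Since $z^\pm$ are antisymmetric and at most $c$,
$$\varphi_i(u,v)\le\min\bigl\{c(u,v)+c(v,u),\ \ c(u,v)-z^-(u,v),\ \ c(v,u)-z^+(v,u)\bigr\}.\tag{7}$$
Summing the second and third bounds over the boundary of a cut $X$ gives the following facts.

- **(Out)** If $X\cap V=[q]-i$, the $i$-paths using an arc that leaves $X$ have total weight at most $e(X)$.
- **(In)** If $X\cap V=[q]+i$, the $i$-paths using an arc that enters $X$ have total weight at most $e(X)$.

The cuts $M(S)$ have excess zero. Therefore,
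$$\text{an $i$-path ending at $k$ lies in }M([k]+i)\setminus M([k-1]-i).\tag{8}$$
In particular, it avoids $s$, $t$ and $V-i-k$. By (7), each of its arcs lies on a link.

### 5.2 Comparing two elements

Fix distinct $i,j\in I$. For $0\le q\le n$, put
$$A_q=M([q]+i-j),\qquad B_q=M([q]+j-i).$$
Both sequences are nondecreasing in $q$, and exchanging $i$ and $j$ exchanges them. Call a path *$q$-early* if it ends in $[q]$, and *$q$-late* otherwise.

**Lemma 8.**

*(a) If $q<j$, every $q$-early $i$-path lies in $A_q$, and the $q$-late $i$-paths meeting $A_q\cap B_q$ have total weight at most $\Delta_i$.*

*(b) If $q\ge j$, every $q$-late $i$-path avoids $B_q$, and the $q$-early $i$-paths not contained in $A_q\cup B_q$ have total weight at most $\Delta_i$.*

*(c) If $u\in A_q\setminus B_q$ and $v\in B_q\setminus A_q$, then $\varphi_i(u,v)\le\Delta_i$.*

*Proof.* Apply (6) with $S=[q]-i-j$. Each of the three terms on its right side is at most $\Delta_i$.

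If $q<j$, then $A_q=M([q]+i)$, and (8) gives the first assertion of (a). Also, $A_q\cap B_q\cap V=[q]-i$. A late path that meets $A_q\cap B_q$ must leave it, so (Out) gives the second assertion.

If $q\ge j$, then $B_q=M([q]-i)$, and (8) gives the first assertion of (b). Also, $(A_q\cup B_q)\cap V=[q]+i$. An early path not contained in $A_q\cup B_q$ must enter it, so (In) gives the second assertion.

Part (c) follows from the first bound in (7). ∎

Call a node *$i$-heavy* if it equals $i$, or if the $i$-paths containing it have total weight greater than $2\Delta_i$. By (8), no element of $V-i$ is $i$-heavy.

**Lemma 9.** *If $u$ is $i$-heavy, then $u\in A_q\setminus B_q$ for some $q$. No node is both $i$-heavy and $j$-heavy.*

*Proof.* The first assertion is clear for $u=i$. Otherwise, let $k_1$ and $k_2$ be the smallest and largest ends of the $i$-paths containing $u$. Paths with a common end have total weight at most $\Delta_i$, so $k_1<k_2$.

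If $k_1<j$, take $q=k_1$. An early path contains $u$, and the late paths containing $u$ have weight greater than $\Delta_i$. Lemma 8(a) gives $u\in A_q\setminus B_q$.

If $k_1\ge j$, take $q=k_2-1\ge j$. A late path contains $u$, and the early paths containing $u$ have weight greater than $\Delta_i$. Lemma 8(b) gives $u\in A_q\setminus B_q$.

If $u$ were also $j$-heavy, then $u\in B_{q'}\setminus A_{q'}$ for some $q'$. This contradicts the monotonicity of $A$ if $q\le q'$, and that of $B$ if $q'\le q$. ∎

### 5.3 Counting links

Let $T_i$ be the set of nodes reachable from $i$ along links whose ends are both $i$-heavy. By Lemma 9, the sets $T_i$ $(i\in I)$ are disjoint. This would already give (2) with $1/4$ in place of $1/2$. To obtain the sharp constant, we need a better estimate on links that join two of these sets.

For each $u\in T_i-i$, consider the $i$-paths containing $u$, and mark those whose end is smallest or largest among them. Call an $i$-path *regular* if it is never marked. The marked paths have total weight at most $2\Delta_i(|T_i|-1)$.

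**Lemma 10.** *If $u\in T_i$ and $v\in T_j$ with $i\ne j$, then the regular $i$-paths using $(u,v)$ have total weight at most $\Delta_i$.*

*Proof.* Suppose that the family $\mathcal W$ of these paths has weight greater than $\Delta_i$. Let $k_1<k_2$ be its smallest and largest ends. By Lemma 8(c), for every $q$,
$$u\in A_q\setminus B_q\quad\Longrightarrow\quad v\notin B_q\setminus A_q.\tag{9}$$
We will find $k$ with $v\in A_k$ and $v\notin B_{k-1}$. Then $v\in B_q$ implies $q\ge k$, and hence $v\in A_q$. This contradicts Lemma 9 for the $j$-heavy node $v$.

*Case 1: $k_1<j$.* Take $k=k_1$. Lemma 8(a) gives $v\in A_k$. Put $q=k-1$. All paths in $\mathcal W$ are $q$-late, so Lemma 8(a) shows that neither $u$ nor $v$ lies in $A_q\cap B_q$. Either $u=i$, or by regularity some $i$-path containing $u$ ends before $k_1$. In both cases $u\in A_q$, and thus $u\in A_q\setminus B_q$. Now (9) and $v\notin A_q\cap B_q$ give $v\notin B_{k-1}$.

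*Case 2: $k_1\ge j$.* Take $k=k_2$. Since $k-1\ge j$, Lemma 8(b) gives $v\notin B_{k-1}$. All paths in $\mathcal W$ are $k$-early, so Lemma 8(b) shows that $u,v\in A_k\cup B_k$. Either $u=i$, or by regularity some $i$-path containing $u$ ends after $k_2$. In both cases $u\notin B_k$, and thus $u\in A_k\setminus B_k$. Now (9) and $v\in A_k\cup B_k$ give $v\in A_k$. ∎

*Proof of Theorem 1.* Let $\alpha_i$ be the number of links inside $T_i$. Let $\beta_i$ be the number joining $T_i$ to another $T_j$, and let $\nu_i$ be the number joining $T_i$ to a node outside all these sets. Since $T_i$ is connected, $\alpha_i\ge|T_i|-1$.

Every $i$-path starts in $T_i$ and ends outside it. A link counted by $\beta_i$ carries regular paths of weight at most $\Delta_i$ out of $T_i$, by Lemma 10. The outer end of a link counted by $\nu_i$ is not $i$-heavy, so that link carries weight at most $2\Delta_i$. Adding the marked paths, we obtain
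$$\sum_{k\ne i}\min\{d_{ik},\Delta_i\}\le\Delta_i(2\alpha_i+\beta_i+2\nu_i).$$
Because the sets $T_i$ are disjoint, each link contributes at most $2$ to $\sum_{i\in I}(2\alpha_i+\beta_i+2\nu_i)$. Dividing by $\Delta_i$ and summing proves (2). If $I=V$, then $d_{ik}\le\Delta_i$ for all $k\ne i$, and (3) follows. ∎

## 6 Compact graphs for hierarchical cut functions

In this section, we prove Theorem 2 using the form (1). A constraint $y\ge x$ between binary variables can be imposed by the penalty $Kx(1-y)$ for large $K$, at the cost of one link.

A *label* $\ell\in\{0,\dots,r\}$ is encoded as the sum of binary variables $y_1\ge\dots\ge y_r$, at the cost of $r-1$ links. Every function of one label is affine in these variables, so it needs no further links.

### 6.1 Multiplying two labels

Expanding the product of two labels, as in Ishikawa's construction [9], takes quadratically many links. We use Batcher's bitonic merging network [2] instead. Goemans [7] used sorting networks to obtain a small linear programming formulation of the permutahedron. Here the comparators must be realized by cuts, which the recursive structure of the merging network permits.

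**Lemma 11.** *For labels $\ell\in\{0,\dots,r\}$ and $\ell'\in\{0,\dots,r'\}$, the function $-\ell\ell'$ can be represented with $O((r+r')\log(r+r'))$ links.*

*Proof.* Let $N$ be a power of two, let $x\in\{0,1\}^N$, and write $|x|=\sum_kx_k$. For $N>1$ and $k\le N/2$, put
$$x^\vee_k=\max\{x_k,x_{k+N/2}\},\qquad x^\wedge_k=\min\{x_k,x_{k+N/2}\}.$$
Define $o(x)=x$ for $N=1$, and otherwise let $o(x)$ be the concatenation of $o(x^\vee)$ and $o(x^\wedge)$. The map $o$ is monotone and preserves the number of ones.

If the ones of $x$ form a cyclic interval, then $o(x)$ is sorted in nonincreasing order. Indeed, if $|x|\le N/2$, then $x^\wedge=\mathbf 0$ and the ones of $x^\vee$ form a cyclic interval. Otherwise, $x^\vee=\mathbf 1$ and the ones of $x^\wedge$ form a cyclic interval. Induction applies in both cases.

For $\omega_1\ge\dots\ge\omega_N$, put $\Phi_\omega(x)=\sum_k\omega_ko(x)_k$. We claim that $\Phi_\omega$ is represented on all of $\{0,1\}^N$ with at most $2N\log_2N$ links. This is clear for $N=1$. For $N>1$, subtract $\omega_{N/2}$ from every entry of $\omega$, and call the two halves of the result $\omega'\ge0$ and $\omega''\le0$. Then
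$$\Phi_\omega(x)=\omega_{N/2}|x|+\Phi_{\omega'}(x^\vee)+\Phi_{\omega''}(x^\wedge).$$
The function $\Phi_{\omega'}$ is nondecreasing and $\Phi_{\omega''}$ is nonincreasing. Consequently,
$$\Phi_\omega(x)=\omega_{N/2}|x|+\min_{y\ge x^\vee}\Phi_{\omega'}(y)+\min_{y'\le x^\wedge}\Phi_{\omega''}(y').$$
The constraints consist of $2N$ inequalities between pairs of variables. The claim follows by induction.

Choose a power of two $N$ with $r+r'\le N<2(r+r')$. Let $x$ consist of the encoding of $\ell$, then $N-r-r'$ zeros, then the reversed encoding of $\ell'$. Its ones form a cyclic interval. With $\omega_k=-(k-1)$,
$$\Phi_\omega(x)=-\binom{\ell+\ell'}2=-\ell\ell'-\binom\ell2-\binom{\ell'}2.$$
Each of the last two terms depends on one label and can be cancelled without links. ∎

### 6.2 Assembling the tree

For a tree node $a$, put $x_a=|S\cap V_a|$. Then
$$\kappa_w(S)=\sum_{a\text{ internal}}\lambda_ax_a(|V_a|-x_a),$$
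so it suffices to represent $-\sum_a\lambda_ax_a^2$. This is the form of the energy in Dyson's hierarchical model [4]. Block counts were also used as labels by Veksler [16], to minimize energies with given unary costs.

We attach a label to each internal node and use the classical device of completing the square. The parent of $a$ will pull the label of $a$ away from $x_a$. However, the effect of this displacement, including its rounding error, depends only on the label of the parent. It can therefore be cancelled without links.

*Proof of Theorem 2.* Give each internal node $a$ a label $\ell_a\in\{0,\dots,r_a\}$, and put $\ell_i=x_i$ at the leaves. For an internal node $a$ with parent $p$, define
$$g_a(z)=\min_{\sigma\in\mathbb Z}\,(\lambda_a\sigma^2-2\lambda_p\sigma z),\qquad z\in\{0,\dots,r_p\}.$$
The minimum is attained at an integer $\sigma$ nearest to $\lambda_pz/\lambda_a$. By (4), this integer satisfies $0\le x_a+\sigma\le r_a$.

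Assign a term to each tree node $a$, writing $p=p(a)$:
$$Q_a=\begin{cases}-2\lambda_p\ell_a\ell_p&\text{if $a$ is a leaf},\\ \lambda_a\ell_a^2-2\lambda_p\ell_a\ell_p-g_a(\ell_p)&\text{if $a$ is internal and not the root},\\ \lambda_a\ell_a^2&\text{if $a$ is the root}.\end{cases}$$
We claim that for every node $a$ other than the root, minimizing the sum of the terms in its subtree over the internal labels of that subtree gives
$$-2\lambda_px_a\ell_p-\sum_b\lambda_bx_b^2,\tag{10}$$
where $b$ ranges over the internal nodes of the subtree.

This is immediate for a leaf. For an internal node $a$, apply (10) to its children. The parts that involve $\ell_a$ sum to $-2\lambda_ax_a\ell_a$. Substituting $\ell_a=x_a+\sigma$, we have
$$Q_a-2\lambda_ax_a\ell_a=-\lambda_ax_a^2-2\lambda_px_a\ell_p+\bigl[\lambda_a\sigma^2-2\lambda_p\sigma\ell_p-g_a(\ell_p)\bigr].$$
The bracket is nonnegative, and it vanishes for an admissible value of $\ell_a$. This proves (10).

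At the root $a$, it remains to minimize $\lambda_a\ell_a^2-2\lambda_ax_a\ell_a$, which gives $-\lambda_ax_a^2$. Hence the minimum of $\sum_aQ_a$ is $-\sum_{a\text{ internal}}\lambda_ax_a^2$, for every $S$.

Finally, we count links. A leaf $i$ needs $r_{p(i)}$ links, by direct expansion. Every other tree edge needs one application of Lemma 11. Encoding the labels takes fewer than $\sum_ar_a$ links, and all remaining terms depend on one label. This gives the stated bound. ∎

## 7 Concluding remarks

Auxiliary nodes never shrink the cut function of an unweighted graph, while for weights in $[1,\rho]$ the best saving factor is $\Theta(\rho)$. The lower bounds concern exact representations of the whole function. They do not restrict algorithms that work with a graph implicitly, or reductions that preserve only a minimizer.

Two quantitative questions remain open. For large $\rho$, our bounds on the saving factor differ by a factor of $2+o(1)$. Also, we do not know whether the logarithmic factors in Corollary 6 are necessary.

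## Appendix: Proof of Lemma 7

We use two classical results.

- *Gale's theorem* [6]. If node supplies $b$ sum to zero and $b(X)\le\kappa(X)$ for every node set $X$, then some flow within the capacities has net outflow $b(u)$ at every node $u$.
- *Edmonds' greedy theorem* (see [5]). If $\gamma$ is submodular and $b(k)$ is the increase in $\gamma$ when $k$ is added to its predecessors in a fixed ordering, then $b(S)\le\gamma(S)-\gamma(\varnothing)$ for all $S\subseteq V$, with equality for prefixes.

The function $\gamma$ is submodular by (6). Define $b$ on $V$ as in the greedy theorem, and put $b(s)=\gamma(\varnothing)$, $b(t)=-\gamma(V)$ and $b=0$ on $U$. These supplies sum to zero.

Let $X$ be any node set, and put $S=X\cap V$. If $s\notin X$, take its union with $M(\varnothing)$. Then, if $t\in X$, intersect the result with $M(V)$. This produces a cut whose intersection with $V$ is $S$. By (5) and $\kappa\ge0$,
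$$\gamma(S)\le\kappa(X)+\mathbf 1[s\notin X]\,\gamma(\varnothing)+\mathbf 1[t\in X]\,\gamma(V).$$
Together with $b(S)\le\gamma(S)-\gamma(\varnothing)$, this gives $b(X)\le\kappa(X)$.

Take the flow provided by Gale's theorem, and let $z(u,v)$ be its net value from $u$ to $v$. Then $z$ is antisymmetric and $z\le c$. If $X$ is a cut and $X\cap V$ is a prefix, the net outflow of $X$ is $b(X)=\gamma(X\cap V)$. ∎

## References

[1] M. Anthony, E. Boros, Y. Crama and A. Gruber. Quadratization of symmetric pseudo-Boolean functions. *Discrete Applied Mathematics* 203, 2016.

[2] K. E. Batcher. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 1968.

[3] A. R. Benson, J. Kleinberg and N. Veldt. Augmented sparsifiers for generalized hypergraph cuts with applications to decomposable submodular function minimization. arXiv:2007.08075.

[4] F. J. Dyson. Existence of a phase-transition in a one-dimensional Ising ferromagnet. *Communications in Mathematical Physics* 12, 1969.

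[5] S. Fujishige. *Submodular Functions and Optimization*, 2nd edition. Elsevier, 2005.

[6] D. Gale. A theorem on flows in networks. *Pacific Journal of Mathematics* 7, 1957.

[7] M. X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming* 153, 2015.

[8] Z. He, J. Li and M. Wahlström. Near-linear-time, optimal vertex cut sparsifiers in directed acyclic graphs. arXiv:2011.13485.

[9] H. Ishikawa. Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 25, 2003.

[10] S. Jegelka, H. Lin and J. Bilmes. On fast approximate submodular minimization. *NIPS*, 2011.

[11] A. Khan, P. Raghavendra, P. Tetali and L. A. Végh. On mimicking networks representing minimum terminal cuts. arXiv:1207.6371.

[12] R. Krauthgamer and I. Rika. Mimicking networks and succinct representations of terminal cuts. arXiv:1207.6246.

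[13] N. Megiddo. Optimal flows in networks with multiple sources and sinks. *Mathematical Programming* 7, 1974.

[14] K. Nagano and Y. Kawahara. Structured convex optimization under submodular constraints. *UAI*, 2013.

[15] P. Stobbe and A. Krause. Efficient minimization of decomposable submodular functions. *NIPS*, 2010.

[16] O. Veksler. Efficient graph cut optimization for full CRFs with quantized edges. arXiv:1809.04995.

[17] N. Veldt, A. R. Benson and J. Kleinberg. Approximate decomposable submodular function minimization for cardinality-based components. *NeurIPS*, 2021. arXiv:2110.14859.

[18] S. Živný, D. A. Cohen and P. G. Jeavons. The expressive power of binary submodular functions. arXiv:0811.1885.
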